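# The topology of the velocity solution set in multibody dynamics with contact and small friction

Claude

*Autonomous unpublished manuscript*

**Abstract.** One step of an impulse–velocity scheme for rigid bodies with friction is a complementarity problem. When contacts are redundant, its velocity can be nonunique at arbitrarily small friction, contrary to a theorem of Anitescu and Hart. We determine the possible shapes of the set of velocities. For polyhedral friction cones and nonnegative gaps, this set is contractible whenever the friction coefficients are below an explicit bound that is independent of the load and needs no rank assumption. The constant in the bound is sharp. If the bound is divided by $2\sqrt{r+1}$, where $r$ is the number of degrees of freedom, the set is collapsible. Conversely, every collapsible polyhedron occurs, up to piecewise linear homeomorphism, for a fixed linkage with arbitrarily small friction and suitable loads. For any symmetric friction cone that is not polyhedral, including the circular one, the situation is different: every compact polyhedron then occurs as a union of connected components, at arbitrarily small friction and suitable loads.

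**Subject Index** 70E55, 74M10, 90C33, 57Q10

## 1. Introduction

Time-stepping schemes in impulse–velocity variables [5, 20] advance a system of rigid bodies by solving one complementarity problem per step. For polyhedral friction cones and nonnegative gaps, this problem always has a solution [5]. Anitescu and Hart [4] showed that its solution set can be nonconvex for every positive friction coefficient. They also stated that the velocity is unique for small friction, provided the configuration can be disassembled. The second statement is incorrect: their own example has a segment of velocities once it is set spinning (Section 3.1). We therefore ask what the set $V$ of velocities can look like when friction is small.

For polyhedral cones we give a complete answer. Let $\theta$ be the largest friction coefficient multiplied by a geometric constant $\kappa$, defined in Section 2.2. If $\theta<1$, then $V$ is contractible for all loads and all nonnegative gaps (Theorem 1), and the constant 1 cannot be increased. If $4\theta^2(1+\dim V)<1$, then $V$ is collapsible (Theorem 2). Every collapsible polyhedron is realized by a fixed linkage, with a load that depends on the friction coefficient (Theorem 3). Thus every finite tree is a velocity set at arbitrarily small friction, while the dunce hat, although contractible, is not.

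Polyhedrality is necessary. For every other symmetric cone, a particle with two contacts has a disconnected velocity set at arbitrarily small friction, for a suitable load. In a linkage, any compact polyhedron can then appear as a union of components (Theorem 4).

Earlier results for rigid bodies give existence [1, 5], or uniqueness at small friction under linear independence assumptions [21]. It is well known that redundant constraints with friction can leave the motion undetermined [9], and nonuniqueness of frictional impacts has led to set-valued models [10]. Connectedness of solution sets has been studied for complementarity problems with $P_0$ matrices [12]. We know of no earlier result on the topology of $V$ in the presence of redundant contacts.

Our proof of contractibility combines the classical fixed-point formulation with prescribed friction bounds [16] and the idea of Ricceri's theorem on set-valued contractions [17]. The proof of collapsibility uses the sweeping method of Wegner [23], as developed for convex covers and subdivisions of convex sets in [2, 7, 11]. Those works need a convex ambient set. Our set of impulses is not convex in general, and the main step is to control its nonconvexity through all levels of the induction. The realization theorem uses known cubical models of collapsible polyhedra [3, 15, 22].

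## 2. The time-stepping subproblem

### 2.1. Model constraints

Let $v\in\mathbb R^r$ be the velocity at the end of the step, restricted to the subspace allowed by the joints. Let $M$ be the mass matrix. The *load* $a$ is the velocity that would result without contacts.

Contact $j=1,\dots,m$ has a normal $n_j$, a gap $\Delta_j\ge0$ (distance divided by the time step), and a friction coefficient $\mu_j\ge0$. It also has finitely many tangential directions $d_{ji}$, forming a set that is symmetric under change of sign. Put
$$\Lambda_j(v)=\max_i d_{ji}\cdot v,\qquad I_j(v)=\{i: d_{ji}\cdot v=\Lambda_j(v)\},$$
so that $\partial\Lambda_j(v)=\operatorname{conv}\{d_{ji}:i\in I_j(v)\}$. With $N=[n_1,\dots,n_m]$, the problem is to find $v$ and normal impulses $c$ such that
$$M(v-a)\in\sum_j c_j\big(n_j-\mu_j\partial\Lambda_j(v)\big),\qquad 0\le c\ \perp\ N^Tv+\Delta\ge0. \tag{2.1}$$
This is problem (2.7)–(2.8) of [4] with the remaining unknowns eliminated. Indeed, the two friction complementarity conditions there say exactly that the tangential impulse lies in $-\mu_jc_j\partial\Lambda_j(v)$. We denote by $V$ and $Z$ the sets of velocities and of normal impulses that solve (2.1).

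A *configuration* consists of $M$, the normals, the tangential data and the gaps. It *can be disassembled* if $N^Tv>0$ for some $v$. A contact is *planar* if its directions are $\pm d$; its slip velocity is then $d\cdot v$.

In Sections 3.3 and 5.3 we also allow contacts whose friction cone has a general *cross-section* $B\subset\mathbb R^2$, a centrally symmetric compact convex set with interior. For such a contact, $\Lambda_j$ is the support function of $B$ evaluated at the slip velocity. Coulomb's law is the case of a disc.

Arbitrary linear forms can be prescribed as normal and slip velocities. To do so, give each contact a light point mass and tie its coordinates to $v$ by linear joint constraints. We call configurations built in this way *linkages*.

### 2.2. The friction parameter

Here and in Section 4, friction is polyhedral and the coordinates are chosen so that $M=I$. Norms are Euclidean. Let $P_v$ be the orthogonal projector onto
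$$\{w:(d_{ji}-d_{ji'})\cdot w=0\ \text{ for all } j \text{ and all } i,i'\in I_j(v)\}.$$
Then $P_vv=v$, and $P_vd_{ji}$ is the same for all $i\in I_j(v)$. Let $G_v$ be the matrix with this vector as its $j$th column. Define
$$\kappa=\max_{v,\,J}\big\|(P_vN_J)^\dagger G_v\big\|,\qquad \theta=\kappa\max_j\mu_j, \tag{2.2}$$
where $N_J$ consists of the columns indexed by $J$ and $\dagger$ is the pseudoinverse. Only finitely many matrices occur, so $\kappa$ is finite. It depends on neither the load nor the gaps. We write $\mu c$ for the vector $(\mu_jc_j)$.

### 2.3. Background

A *polyhedron* is a finite union of closed convex polyhedra. An *elementary collapse* of a simplicial complex removes a nonempty face that is properly contained in exactly one other face, together with that face. We write $K\searrow K'$ for a sequence of such steps. A compact polyhedron is *collapsible* if one of its triangulations collapses to a vertex. Collapsible polyhedra are contractible. The dunce hat shows that the converse fails [24].

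We write $\beta*L$ for the cone over $L$ with apex $\beta$, and use three elementary facts.

- **(C1)** If $K_2\searrow K_1\cap K_2$, then $K_1\cup K_2\searrow K_1$.
- **(C2)** $\beta*L\searrow\beta*L'$ for every subcomplex $L'\subset L$. In particular, cones are collapsible.
- **(C3)** If $L\searrow L'$, then $\beta*L\searrow L\cup(\beta*L')$.

We also use the following fact about piecewise linear (PL) balls [19, Chapter 3]. If two PL $(k+1)$-balls each contain a PL $k$-ball in their boundary, then any PL homeomorphism between the $k$-balls extends to the $(k+1)$-balls.

## 3. Examples of configurations with several velocities

### 3.1. A spinning pyramid

Take the hexagonal pyramid on a table from [4, Section 3], with friction directions along the two horizontal axes. Let it be homogeneous, with base vertices at angles $0^\circ,60^\circ,\dots,300^\circ$. Choose units in which the base radius, the axial moment of inertia and the impulse of the weight are 1. Give it an initial spin $\omega>0$ about its axis.

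For $t\in[0,1]$, put the normal impulse $(1-t)/2$ on each of the vertices at $0^\circ$ and $180^\circ$, and $t/2$ on each of those at $60^\circ$ and $240^\circ$. In a pure spin, the friction impulses at opposite vertices form a couple about the vertical axis. Their lever arm is 1 for the first pair and $\sqrt3/2$ for the second. Hence, for $0<\mu<\omega$, the pure spin with angular velocity
$$\omega-\mu\big(1-t+t\sqrt3/2\big)$$
solves (2.1) for every $t\in[0,1]$.

This configuration can be disassembled, so it contradicts Corollary 3 of [4]. The error is in Theorem 3 of that paper, which uses [18] to obtain a Lipschitz estimate between two arbitrary parameter values. Under the Mangasarian–Fromovitz condition, [18] gives such an estimate only when one of the two values is held fixed.

### 3.2. One planar contact

Let $M=I$ and $\Delta=0$, and let $n,d$ be linearly independent with $n\cdot d>0$. Then $\kappa=n\cdot d/|n|^2$, so $\theta>1$ is Painlevé's condition $n\cdot(n-\mu d)<0$.

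Assume $\theta>1$, and take $d\cdot a=1$ and $n\cdot a>0$ small. Then $v=a$ is a solution. It is isolated, because $n\cdot v>0$ forces $c=0$. A second solution is $v=a+c(n-\mu d)$, with $c=n\cdot a/(\mu\, n\cdot d-|n|^2)$. Thus $V$ can be disconnected for every $\theta>1$.

### 3.3. A particle in a corner

Let $B$ be a cross-section that is not a polygon, and let $0<\mu<1/\max_{b\in B}|b|$. Some sequence of distinct extreme points of $B$ converges, from one side along the boundary, to a point $b^*$. Choose orthonormal coordinates in which the one-sided tangent at $b^*$ is horizontal, $B$ lies below it, and the sequence arrives from the left. Then $b^*$ is the left endpoint of the top face of $B$, and along the sequence
$$b_1<b_1^*,\qquad b_2^*-b_2=o(b_1^*-b_1). \tag{3.3}$$

A unit mass with velocity $z\in\mathbb R^3$ touches a floor, $z_3\ge0$, and a wall, $z_1\ge0$. Orient the two cross-sections so that the impulses are $c(\mu b_1,-\mu b_2,1)$ and $c'(1,-\mu b_2',\mu b_1')$, with $b,b'\in B$. Define
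$$\rho(b,b')=\mu\,\frac{(1-\mu b_1')b_2+(1-\mu b_1)b_2'}{1-\mu^2b_1b_1'} .$$
Let $\rho_1$ be the maximum of $\rho$ over pairs in the top face, and $\rho_2$ its maximum over $B\times B$.

**Lemma 1.** *We have $0<\rho_1<\rho_2$. For the load $(-1,F,-1)$, the solutions are exactly the velocities $z=(0,F-\rho(b,b'),0)$ for which $b$ and $b'$ both maximize $b_2z_2$ over $B$.*

*Proof.* We have $z_1=-1+c'+\mu cb_1$ and $z_3=-1+c+\mu c'b_1'$. If $c'=0$, complementarity gives $c=1$ and $z_1<0$, which is impossible. Likewise $c\neq0$. So $z_1=z_3=0$, and
$$(c,c')=(1-\mu b_1',\,1-\mu b_1)/(1-\mu^2b_1b_1').$$
These impulses are positive for all $b,b'\in B$. The remaining equation and the friction law give the stated description.

On the top face,
$$\frac{\partial\rho}{\partial b_1}=-\mu^2b_2^*\,\frac{(1-\mu b_1')^2}{(1-\mu^2b_1b_1')^2}<0,$$
and symmetrically for $b_1'$. Hence $\rho_1=\rho(b^*,b^*)>0$. Since $\rho(b,b)=2\mu b_2/(1+\mu b_1)$, (3.3) provides a point $b$ with $\rho(b,b)>\rho_1$. $\square$

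For $F=\rho_2$, both $z_2=0$ and $z_2=\rho_2-\rho_1$ occur, and no value between them does. So $V$ is disconnected. For the unit disc, there are exactly two velocities whenever $2\mu<F\le2\mu/\sqrt{1-\mu^2}$. This is an instance of the nonuniqueness of frictional limit loads described by Drucker [8].

## 4. The solution set for polyhedral friction

For $s\in\mathbb R^m_+$, let
$$u(x,s)=\operatorname*{argmin}_v\ \tfrac12|v-x|^2+\sum_js_j\Lambda_j(v).$$
This map is continuous, and it is monotone in $x$. Applying $P_v$ to the optimality condition gives
$$v=P_vx-G_vs\qquad\text{for } v=u(x,s). \tag{4.4}$$
The velocity belonging to $c\in Z$ is $U(c)=u(a+Nc,\mu c)$, so $V=U(Z)$.

**Lemma 2.** *The graph of $U$ over $Z$ is a polyhedron, and $V$ is a compact polyhedron. Moreover, $V$ has a triangulation such that $Z_\sigma=\{c\in Z:U(c)\in\operatorname{relint}\sigma\}$ is convex for every simplex $\sigma$. The fibres of $U$ in $Z$ are convex.*

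*Proof.* Fix the sets $I_j(v)$ and the set of contacts with $n_j\cdot v+\Delta_j=0$. Write the tangential impulse as $-\sum_{i\in I_j}\gamma_{ji}d_{ji}$, where $\gamma_{ji}\ge0$ and $\sum_i\gamma_{ji}=\mu_jc_j$. Then (2.1) becomes a system of linear equations and inequalities in $(v,c,\gamma)$. It still consists of solutions when its strict inequalities are made weak. This proves the first claim and the convexity of the fibres.

Multiplying (2.1) by $v$ gives
$$|v|^2-a\cdot v=-\Delta\cdot c-\sum_j\mu_jc_j\Lambda_j(v)\le0,$$
so $V$ is bounded. Triangulate $V$ compatibly with the hyperplanes $n_j\cdot v+\Delta_j=0$ and $(d_{ji}-d_{ji'})\cdot v=0$. On each open simplex a single one of the linear systems applies, so $Z_\sigma$ is convex. $\square$

### 4.1. A retraction onto the set of impulses

Let
$$\Phi(s)=\{c:\ 0\le c\perp N^Tu(a+Nc,s)+\Delta\ge0\}.$$
This is the multiplier set of the convex program that minimizes $\frac12|v-a|^2+\sum s_j\Lambda_j(v)$ subject to $N^Tv+\Delta\ge0$. The constraints are linear and $v=0$ is feasible, so $\Phi(s)$ is nonempty, closed and convex. Also, $c\in Z$ if and only if $c\ge0$ and $c\in\Phi(\mu c)$.

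Let $\Pi(s,z)$ be the point of $\Phi(s)$ nearest to $z$. Lipschitz estimates of the following kind are classical (see [13]), but we need the constant.

**Lemma 3.** $|\Pi(s,z)-\Pi(s',z')|\le\kappa|s-s'|+|z-z'|$.

*Proof.* Projections are nonexpansive, so we may fix $z$. For $\varepsilon>0$, the problem
$$0\le c\ \perp\ N^Tu(a+Nc,s)+\Delta+\varepsilon(c-z)\ge0$$
is strongly monotone. It has a unique solution $c^\varepsilon(s)$, which is continuous in $s$.

Let $J$ be the support of this solution, let $v=u(a+Nc^\varepsilon,s)$, and put $W=P_vN_J$. By (4.4),
$$c^\varepsilon_J=(W^TW+\varepsilon I)^{-1}W^TW\,W^\dagger G_v\,s+\text{const},$$
where the constant depends on $s$ only through $J$ and $P_v$. The matrix acting on $s$ has norm at most $\kappa$. Thus $c^\varepsilon$ is a continuous selection of finitely many $\kappa$-Lipschitz affine maps on a convex set, and so it is $\kappa$-Lipschitz.

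For every $c\in\Phi(s)$, monotonicity gives $(c^\varepsilon-z)\cdot(c^\varepsilon-c)\le0$, and hence $|c^\varepsilon-z|\le|c-z|$. Every cluster point of $c^\varepsilon$ as $\varepsilon\to0$ lies in $\Phi(s)$. Therefore $c^\varepsilon\to\Pi(s,z)$. $\square$

Near any of its points $x$, a polyhedron $X$ coincides with $x+T_xX$ for a cone $T_xX$. An *outer normal* at $x$ is a unit vector $\zeta$ with $\zeta\cdot w\le0$ for all $w\in T_xX$. We call $X$ *$\delta$-convex* if
$$\zeta\cdot(y-x)\le\delta|y-x|$$
for all $x,y\in X$ and all outer normals $\zeta$ at $x$. This is a global form of the inequality used in [14].

**Lemma 4.** *If $\theta<1$, there is a Lipschitz retraction $R:\mathbb R^m\to Z$, and $Z$ is $2\theta$-convex.*

*Proof.* By Lemma 3, the map $c\mapsto\Pi(\mu c,z)$ is a contraction of $\mathbb R^m_+$. Its fixed point $R(z)$ lies in $Z$, equals $z$ when $z\in Z$, and is $(1-\theta)^{-1}$-Lipschitz in $z$.

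Let $x,y\in Z$, let $\zeta$ be an outer normal at $x$, and put $y'=\Pi(\mu x,y)$. Lemma 3 gives $|y'-y|\le\theta|y-x|$. Since $x\in\Phi(\mu x)$, we also have $|y'-x|\le|y-x|$.

For small $t>0$, the point $z=x+t(y'-x)$ lies in $\Phi(\mu x)$, and $w=R(z)-x$ lies in $T_xZ$. Moreover,
$$|w-(z-x)|=|\Pi(\mu R(z),z)-\Pi(\mu x,z)|\le\theta|w|.$$
If $y'\neq x$, the angle between $w$ and $y'-x$ is therefore at most $\arcsin\theta$. Since $\zeta\cdot w\le0$, we obtain $\zeta\cdot(y'-x)\le\theta|y'-x|$. Adding $\zeta\cdot(y-y')\le\theta|y-x|$ completes the proof. $\square$

### 4.2. Contractibility

**Theorem 1.** *Assume polyhedral friction, $\Delta\ge0$ and $\theta<1$. Then $V$ is nonempty and contractible for every load.*

*Proof.* By Lemma 4, $V$ is nonempty. We use approximate selections, as in [6]. By Lemma 2, $V$ is a finite union of polytopes, each an affine image of a convex subset of $Z$. Lifting their vertices gives a compact set $Z_0\subset Z$ with $U(Z_0)=V$.

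For $\eta>0$, cover $V$ by finitely many open balls of radius $\eta$ centred at points $U(c^i)$, with $c^i\in Z_0$. Let $(\varphi_i)$ be a subordinate partition of unity, and put
$$g_\eta(v)=U\Big(R\Big(\sum_i\varphi_i(v)c^i\Big)\Big).$$
This map from $V$ to $V$ factors through $\mathbb R^m$, so it is homotopic to a constant.

Suppose that $\eta\to0$ and $v_\eta\to v$. By compactness, the points $c^i$ with $\varphi_i(v_\eta)>0$ approach the fibre of $U$ over $v$. The fibre is convex, so their convex combinations approach it too. These combinations are bounded, and $U\circ R=v$ on the fibre. Hence $g_\eta(v_\eta)\to v$.

Thus $g_\eta$ tends uniformly to the identity. Sufficiently close maps into a compact polyhedron are homotopic, so the identity of $V$ is homotopic to a constant. $\square$

By Section 3.2, the constant 1 in Theorem 1 cannot be increased. The theorem also recovers part of the uniqueness statement of [4].

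**Corollary 1.** *Under the assumptions of Theorem 1, an isolated velocity solution is the only one. For each load, the velocity is unique for almost every $\Delta\in\mathbb R^m_+$.*

*Proof.* The first claim follows from connectedness. For the second, write $y=y^+-y^-$ with $y^\pm$ the positive and negative parts. The elements of $Z$ are the vectors $y^+$ for which $y^--N^TU(y^+)=\Delta$. By (4.4), the left side is a selection of finitely many affine maps of $\mathbb R^m$. If $\Delta$ avoids the ranges of the singular ones, then $V$ is finite, and hence a point. $\square$

### 4.3. Collapsing nearly convex polyhedra

A *colouring* of a polyhedron $X\subset\mathbb R^m$ is a map $\pi$ from $X$ to a finite partially ordered set, with two properties:

- Each class $X_\alpha=\pi^{-1}(\alpha)$ is convex and is a finite union of relatively open convex polyhedra.
- If $x\in\operatorname{cl}X_\alpha$, then $\pi(x)\le\alpha$.

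Put $C_\emptyset=X$. For a chain $S$ of colours with least element $\alpha$, put
$$C_S=\operatorname{cl}\big(X_\alpha\cap C_{S\setminus\{\alpha\}}\big).$$
For $S\neq\emptyset$, this is a closed convex polyhedron, possibly empty. Each operation $Y\mapsto\operatorname{cl}(X_\alpha\cap Y)$ is monotone and shrinks closed sets. Hence $C_S\subset C_{S'}$ whenever $S'\subset S$, and
$$K_X(\Omega)=\{S:\ C_S\cap\Omega\ne\emptyset\}$$
is a simplicial complex for every set $\Omega$. If $\Omega$ is open, its vertices are the colours that occur in $X\cap\Omega$. The definitions also give
$$x\in C_S\ \Longrightarrow\ \pi(x)\le\alpha\text{ for all }\alpha\in S,\ \text{ and }\ x\in C_{S\cup\{\pi(x)\}}. \tag{4.5}$$
In particular, $K_X(\{p\})$ is a cone with apex $\pi(p)$ for every $p\in X$.

The cone $T=T_pX$ inherits the colouring $w\mapsto\pi(p+tw)$, for small $t>0$. All its colours are at least $\pi(p)$. The construction of $C_S$ is local, so the corresponding set for $T$ is $T_pC_S$ if $p\in C_S$, and is empty otherwise. An outer normal of $T$ at $w$ is an outer normal of $X$ at $p+tw$ for all small $t>0$. Consequently, $T$ is $\delta$-convex if $X$ is.

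**Lemma 5.** *Let $X$ be a coloured $\delta$-convex polyhedron. Let $\Omega$ and $\varepsilon\ge0$ be of one of the following types:*

- *$\Omega=\mathbb R^m$ and $\varepsilon=0$;*
- *$\Omega=\{x:e\cdot x>0\}$, where $|e|=1$ and $\zeta\cdot e\le\varepsilon$ for all outer normals $\zeta$ at all points of $X$.*

*Let $\alpha$ be minimal among the colours occurring in $X\cap\Omega$. Suppose that every chain of the other such colours has at most $h$ elements, and that $\varepsilon^2+h\delta^2<1$. Then $K_X(\Omega)$ collapses onto the closed star of $\alpha$.*

*Proof.* We use induction on $h$. Write $K=K_X(\Omega)$, and let $K_0$ be the closed star of $\alpha$. If $h=0$, then $K=K_0$. So let $h\ge1$.

*Step 1: the sweeping function.* We first observe that $S\in K_0$ if and only if $C_S$ meets $X_\alpha\cap\Omega$. One direction is (4.5). For the other, let $S\cup\{\alpha\}\in K$. Then $\alpha$ is the least element of this chain. As $\Omega$ is open, it meets $X_\alpha\cap C_{S\setminus\{\alpha\}}$, which is contained in $C_S$.

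Choose a point of $C_S\cap X_\alpha\cap\Omega$ for each $S\in K_0$, and let $A$ be the convex hull of these points. Then $A$ is a compact subset of $X_\alpha\cap\Omega$. It has positive distance from $C_S$ for every $S\in K\setminus K_0$. On $\Omega$, define
$$f(x)=\operatorname{dist}(x,A)+\varphi(e\cdot x)+\eta|x|^2,\qquad 0<\eta\le1.$$
Here $\varphi\ge0$ is a convex, nonincreasing $C^1$ function on $(0,\infty)$. It tends to infinity at 0 and vanishes for $t\ge\min_{x\in A}e\cdot x$. If $\Omega=\mathbb R^m$, we omit this term and all later terms containing $e$.

The function $f$ is strictly convex, has compact sublevel sets, and is differentiable outside $A$. For $S\in K\setminus K_0$, let $p(S)$ be its unique minimizer on $C_S\cap\Omega$. The values $f(p(S))$ are bounded independently of $\eta$, so $\eta|p(S)|\to0$ as $\eta\to0$. We take $\eta$ small enough that
$$f(p(S))>\max_Af\qquad\text{for all }S\in K\setminus K_0. \tag{4.6}$$

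*Step 2: the descent half-space.* Fix $p=p(S)$, and put $T=T_pX$ and $\beta=\pi(p)$. Note that $\beta\neq\alpha$. Let $e_1$ be the unit vector from $p$ toward the nearest point of $A$. Then
$$-\nabla f(p)=e_1+\lambda e-2\eta p,\qquad\lambda=-\varphi'(e\cdot p)\ge0 .$$
If $\lambda>0$, then $e\cdot p<\min_Ae\cdot x$, so $e\cdot e_1>0$. In all cases, therefore, $|e_1+\lambda e|^2\ge1+\lambda^2$.

Every outer normal $\zeta$ of $T$ is an outer normal of $X$ at points arbitrarily close to $p$. Hence $\zeta\cdot e_1\le\delta$ and $\zeta\cdot e\le\varepsilon$. By the Cauchy–Schwarz inequality,
$$\zeta\cdot(e_1+\lambda e)\le\delta+\lambda\varepsilon\le\sqrt{\delta^2+\varepsilon^2}\;|e_1+\lambda e|.$$
Choose $\varepsilon'>\sqrt{\delta^2+\varepsilon^2}$ with $\varepsilon'^2+(h-1)\delta^2<1$. If $\eta$ is small enough, then at each of the finitely many points $p(S)$ the vector $e'=-\nabla f(p)/|\nabla f(p)|$ satisfies $\zeta\cdot e'\le\varepsilon'$ for all outer normals $\zeta$ of $T$.

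Since $\varepsilon'<1$, the vector $e'$ is not an outer normal of $T$ at 0. So $T$ meets $\Omega'=\{w:e'\cdot w>0\}$. Put $K'=K_T(\Omega')$. This is a subcomplex of $K_X(\{p\})$. By convexity, a nonempty face $S'$ of $K_X(\{p\})$ belongs to $K'$ exactly when $p$ does not minimize $f$ on $C_{S'}\cap\Omega$.

*Step 3: $K_X(\{p\})\searrow K'$.* The colours of $T$ occur in $X\cap\Omega$ and are at least $\beta$. None of them is $\alpha$, because $\alpha$ is minimal and $\beta\ne\alpha$. Thus every chain of colours of $T$ that omits $\beta$ has at most $h-1$ elements.

Let $K''$ consist of the faces of $K'$ that omit $\beta$. By (C2), $K_X(\{p\})\searrow\beta*K''$. It remains to show that $\beta*K''\searrow K'$.

Suppose that $\beta$ is not a vertex of $K'$, so that $K''=K'$. Apply the induction hypothesis to $T$ and $\Omega'$, with any minimal colour. It shows that $K'$ collapses to a star, and hence to a vertex. By (C3), $\beta*K'$ collapses onto the union of $K'$ and one edge ending at $\beta$. This edge then collapses away.

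Suppose that $\beta$ is a vertex of $K'$. It is the least one, so by induction $K'$ collapses onto the star of $\beta$. These collapses remove no face containing $\beta$. They therefore collapse $K''$ onto the link $L$ of $\beta$ in $K'$. By (C3), $\beta*K''\searrow K''\cup(\beta*L)=K'$.

*Step 4: the sweep.* List the distinct points $p(S)$ as $p_1,\dots,p_k$, in order of nondecreasing $f$. Put
$$K_i=K_0\cup\{S\in K\setminus K_0:\ p(S)\in\{p_1,\dots,p_i\}\}.$$
Fix $i$, and let $K'$ be the complex associated with $p_i$ in Step 2. A face $S$ of $K_X(\{p_i\})$ is of one of three kinds.

- If $S\in K_0$, then $S$ belongs to $K_{i-1}$ and, by (4.6), to $K'$.
- If $S\notin K_0$ and $p(S)\ne p_i$, then $f(p(S))<f(p_i)$. Again $S$ belongs to both.
- If $S\notin K_0$ and $p(S)=p_i$, then $S$ belongs to neither.

Thus $K_i=K_{i-1}\cup K_X(\{p_i\})$, and the two complexes on the right intersect in $K'$. Step 3 and (C1) give $K_i\searrow K_{i-1}$. Since $K_k=K$, the lemma follows. $\square$

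### 4.4. Collapsibility

**Theorem 2.** *Assume polyhedral friction and $\Delta\ge0$. If $4\theta^2(1+\dim V)<1$, then $V$ is collapsible. In particular, $V$ is collapsible for every load if*
$$\kappa\max_j\mu_j<\frac1{2\sqrt{r+1}}.$$

*Proof.* Triangulate $V$ as in Lemma 2. Colour $c\in Z$ by the simplex whose relative interior contains $U(c)$, and order the simplices by inclusion. By Lemma 2 and the continuity of $U$, this is a colouring. Its chains have at most $1+\dim V$ elements. Lemmas 4 and 5, with $\Omega=\mathbb R^m$, show that $K_Z(\mathbb R^m)$ collapses onto a star. Hence it is collapsible.

We claim that $U(C_S)$ contains the least simplex $\sigma$ of $S$, for every nonempty chain $S$. By induction on the length of $S$, the set $U(C_{S\setminus\{\sigma\}})$ contains $\sigma$. Hence $U(C_S)$ contains $\operatorname{relint}\sigma$. By Lemma 2, $U(C_S)$ is a polyhedron, so it is closed and contains $\sigma$.

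Every $C_S$ is therefore nonempty. Thus $K_Z(\mathbb R^m)$ consists of all chains of simplices, and is the barycentric subdivision of the triangulation of $V$. $\square$

For example, $V$ is never homeomorphic to the dunce hat when $\theta<1/(2\sqrt3)$.

## 5. Configurations with prescribed solution sets

### 5.1. Cubical models

Let $\operatorname{clip}:\mathbb R^q\to[0,1]^q$ be the nearest-point map. The next lemma is a form of the cubulation theorem for collapsible polyhedra [15, 22]. We include a proof; its chains of cubes appear in [3].

**Lemma 6.** *Every collapsible polyhedron is PL homeomorphic to $\operatorname{clip}(C)$ for some $q$ and some convex polytope $C\subset[-2q,2q]^q$.*

*Proof.* Call a subset $X$ of $[0,1]^q$ *admissible* if it is defined by conditions of the forms
$$\text{(I)}\quad x_j>0\Rightarrow x_i=1\quad(i<j),\qquad\qquad\text{(II)}\quad x_ix_j=0\quad(i\neq j).$$
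Such a set is a union of faces of the cube.

Define $C\subset[-2q,2q]^q$ by $\xi_j\le\xi_i-1$ for each condition (I), and $\xi_i+\xi_j\le0$ for each condition (II). Clearly $\operatorname{clip}(C)\subset X$. Conversely, given $x\in X$, put
$$\xi_i=\begin{cases}-q-i&\text{if }x_i=0,\\ x_i&\text{if }0<x_i<1,\\ q+1-i&\text{if }x_i=1.\end{cases}$$
Then $\xi\in C$ and $\operatorname{clip}\xi=x$. So $X=\operatorname{clip}(C)$.

It remains to show that a collapsible complex has a PL homeomorphism onto an admissible set. We also require each simplex to be mapped onto a union of faces of the cube. Start from a vertex and reverse the collapses. At each step a simplex $\sigma$ is attached along all of its boundary except one facet $\tau$. The attaching set corresponds to a cubical ball $D$ in the current admissible set $X$.

Append a coordinate $t_Q\in[0,1]$ for each cube $Q$ of $D$, of any dimension. Require that $t_Q>0$ imply $x\in Q$, and that $t_Qt_{Q'}=0$ unless one of $Q,Q'$ contains the other. These are conditions of the forms (I) and (II). The new admissible set is $(X\times\{0\})\cup E$, where
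$$E=\{(x,t):\ x\in D,\ \operatorname{supp}t\text{ is a chain of cubes containing }x\}.$$

We show that $E$ is PL homeomorphic to $D\times[0,1]$, with $D\times\{0\}$ fixed. Triangulate the $t$-cube by chains of its vertices, and send each nonzero vertex to its multiple with coordinate sum 1. This gives a support-preserving PL homeomorphism onto $\{t\ge0:\sum t_Q\le1\}$. We may therefore replace the cube by this simplex in the definition of $E$.

With $b_Q$ the centre of $Q$, consider the affine map
$$(x,t)\mapsto(x,1)+\sum_Qt_Q(b_Q,1).$$
It is a bijection of $E$ onto $\{(sy,s):y\in D,\ 1\le s\le2\}$. Indeed, suppose that $s>1$ and $y\in\operatorname{relint}Q$. The largest cube in $\operatorname{supp}t$ must be $Q$. The value $t_Q$ must be the unique time at which the ray from $(sy,s)$ in direction $-(b_Q,1)$ meets the relative boundary of $\{(s'y',s'):y'\in Q,\ s'\ge1\}$. The point reached either has height 1 or lies over a smaller cube, where we repeat the argument. The image is a complex of frusta isomorphic to $D\times[0,1]$, as required.

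Thus $E$ is a PL ball with $D$ in its boundary. By Section 2.3, the homeomorphism extends to map $\sigma$ onto $E$. It sends $\tau$ to the closure of $\partial E\setminus D$, which is a union of cubes. $\square$

### 5.2. Polyhedral friction

**Theorem 3.** *For every collapsible polyhedron $Y$, there is a linkage with planar contacts that can be disassembled and has the following property. For every common friction coefficient $\mu>0$, some load makes $V$ PL homeomorphic to $Y$.*

*Proof.* Let $C$ be as in Lemma 6, with vertices $\xi^1,\dots,\xi^k$. Use velocities $(x,y,y',w,w')\in\mathbb R^q\times\mathbb R^4$, the mass matrix $M=I$, and the following contacts.

| Contact | Normal velocity | Gap | Slip velocity |
|---|---|---|---|
| foot $l=1,\dots,k$ | $y$ | 0 | $w-\xi^l\cdot x$ |
| lower stop $i=1,\dots,q$ | $y'+x_i$ | 0 | $w'$ |
| upper stop $i=1,\dots,q$ | $y'-x_i$ | 1 | $w'$ |
| support | $y'$ | 0 | $w'$ |

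The velocity with $y=y'=1$ and all other entries zero opens every contact. Take the load $(0,-1/\mu,-H,H,0)$, with $H=2q^2+2$.

In any solution $w'=0$, since only friction acts on this coordinate. The $y$-equation gives $y=0$ and $\sum c_l=1/\mu$, where the sum is over the feet. Let $f_l$ be the signed friction impulses at the feet, so that $\sum|f_l|\le1$. Put $\xi=\sum f_l\xi^l$. Then $w=H-\sum f_l$, and $x_i$ is the projection of $\xi_i$ onto $[-y',1+y']$.

The normal impulses at the stops sum to at most $\sum|\xi_i|\le2q^2<H$. Hence the support is loaded, $y'=0$, and $x=\operatorname{clip}\xi$. Each foot has slip velocity at least $H-1-2q^2>0$. Therefore $f_l=\mu c_l$, $w=H-1$ and $\xi\in C$.

Conversely, every choice of $c_l\ge0$ with $\sum c_l=1/\mu$ gives a solution through these formulas. Thus $V=\operatorname{clip}(C)\times\{(0,0,H-1,0)\}$. $\square$

For example, three feet with $\xi^l=(1,-1,-1)$, $(-1,1,-1)$ and $(-1,-1,1)$ give three segments meeting at a point. Since $\kappa$ does not depend on the load, Theorems 2 and 3 give the classification.

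**Corollary 2.** *A compact polyhedron $Y$ is collapsible if and only if some fixed configuration with polyhedral friction has velocity sets PL homeomorphic to $Y$ for arbitrarily small friction coefficients and suitable loads.*

### 5.3. Nonpolyhedral friction

**Theorem 4.** *Let $B$ be a cross-section that is not a polygon, and let $Y$ be any nonempty compact polyhedron. There is a linkage that can be disassembled, with two contacts of cross-section $B$ and all others planar, that has the following property. For every common friction coefficient $0<\mu<1/\max_{b\in B}|b|$, some load makes $Y$ PL homeomorphic to a proper open and closed subset of $V$.*

*Proof.* After a barycentric subdivision, $Y$ is triangulated by a complex $\Sigma$ on vertices $1,\dots,q$ whose faces are the cliques of its graph. Identify $Y$ with $\{x\ge0:\sum x_i=1,\ \operatorname{supp}x\in\Sigma\}$. Define the convex polytope
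$$C=\Big\{\xi\in[-1,1]^q:\ \sum\xi_i^+\le1,\ \ \xi_i+\xi_j\le0\text{ for every non-edge }\{i,j\}\Big\}.$$
Then $\{\xi^+:\xi\in C\}=\{x\ge0:\sum x_i\le1,\ \operatorname{supp}x\in\Sigma\}$. For the reverse inclusion, replace the zero entries of $x$ by $-1$.

Use velocities $(x,y,w,w',z)$, where $z$ is the particle of Section 3.3. Add one foot for each vertex of $C$, as in Theorem 3. Add stops with normal velocity $x_i$, gap 0 and slip velocity $w'$. The velocity with $y=x_i=z_1=z_3=1$ opens every contact.

Let $M$ be the identity, except for entries $\varepsilon=1/(2q)$ coupling each $x_i$ to $z_2$. This matrix is positive definite, since $q\varepsilon^2<1$. Choose the load so that
$$Ma=\big(0,\,-1/\mu,\,H,\,0,\,(-1,\rho_2+\varepsilon,-1)\big).$$

As before, $y=w'=0$ and $\sum|f_l|\le1$. With $\xi=\sum f_l\xi^l$, Lemma 1 gives $z_1=z_3=0$ and
$$x_i=(\xi_i-\varepsilon z_2)^+,\qquad z_2=\rho_2+\varepsilon\Big(1-\sum x_i\Big)-\rho(b,b'), \tag{5.7}$$
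where $b,b'$ maximize $b_2z_2$. Since $q\varepsilon^2<1$, these equations bound $x$ independently of $H$. For large $H$, all feet therefore slide forward, so that $w=H-1$ and $\xi\in C$. Conversely, every solution of (5.7) with $\xi\in C$ and such $b,b'$ solves (2.1).

If $z_2<0$, then $\rho(b,b')<0$ and $\sum x_i\le1+q\varepsilon|z_2|$. Then (5.7) gives $z_2>-q\varepsilon^2|z_2|$, which is impossible. So $z_2\ge0$ and $\sum x_i\le1$.

If $z_2>0$, then $b,b'$ lie in the top face, and $z_2\ge\rho_2-\rho_1>0$. This case occurs: take $\xi=(-1,\dots,-1)$ and $b=b'=b^*$.

If $z_2=0$, then $x=\xi^+$, and (5.7) can be satisfied exactly when $\sum x_i=1$. Hence $V\cap\{z_2=0\}$ is a copy of $Y$. It is a proper subset of $V$, at distance at least $\rho_2-\rho_1$ from its complement. $\square$

Theorem 1 and the example of Section 3.3 also characterize polygons.

**Corollary 3.** *A cross-section $B$ is a polygon if and only if every configuration whose contacts have cross-section $B$ admits a positive friction bound below which $V$ is connected for all loads.*

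## 6. Conclusions

Small polyhedral friction does not make the velocity of a time step unique, but it does restrict the set of velocities. The set is contractible for $\theta<1$. The shapes that persist at arbitrarily small friction are exactly the collapsible polyhedra. No rank or disassembly assumption is needed for these restrictions.

The restrictions come from the polyhedral approximation. With the circular cone, a particle in a corner can have a sticking solution and a separate sliding solution at arbitrarily small friction. A fixed polyhedral approximation cannot reproduce this once $\theta<1$.

We have not determined whether $V$ is collapsible throughout the range $\theta<1$. Our realizations also use linear joint constraints, and we do not know which shapes occur for free rigid bodies alone.

## References

1. Acary, V., Cadoux, F., Lemaréchal, C., Malick, J.: A formulation of the linear discrete Coulomb friction problem via convex optimization. *Z. Angew. Math. Mech.* **91**, 155–175 (2011)
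2. Adiprasito, K., Benedetti, B.: Barycentric subdivisions of convex complexes are collapsible. *Discrete Comput. Geom.* **64**, 608–626 (2020)
3. Adiprasito, K., Funar, L.: Hyperbolicity of contractible manifolds. arXiv:1512.06403
4. Anitescu, M., Hart, G.D.: A fixed-point iteration approach for multibody dynamics with contact and small friction. *Math. Program.* **101**, 3–32 (2004)
5. Anitescu, M., Potra, F.A.: Formulating dynamic multi-rigid-body contact problems with friction as solvable linear complementarity problems. *Nonlinear Dyn.* **14**, 231–247 (1997)
6. Cellina, A.: Approximation of set valued functions and fixed point theorems. *Ann. Mat. Pura Appl.* **82**, 17–24 (1969)
7. Chen, A., Frick, F., Shiu, A.: Neural codes, decidability, and a new local obstruction to convexity. arXiv:1803.11516
8. Drucker, D.C.: Coulomb friction, plasticity, and limit loads. *J. Appl. Mech.* **21**, 71–74 (1954)
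9. Frączek, J., Wojtyra, M.: On the unique solvability of a direct dynamics problem for mechanisms with redundant constraints and Coulomb friction in joints. *Mech. Mach. Theory* **46**, 312–334 (2011)
10. Halm, M., Posa, M.: Set-valued rigid body dynamics for simultaneous, inelastic, frictional impacts. arXiv:2103.15714
11. Jeffs, R.A., Novik, I.: Convex union representability and convex codes. arXiv:1808.03992
12. Jones, C., Gowda, M.S.: On the connectedness of solution sets in linear complementarity problems. *Linear Algebra Appl.* **272**, 33–44 (1998)
13. Klatte, D., Thiere, G.: Error bounds for solutions of linear equations and inequalities. *Z. Oper. Res.* **41**, 191–214 (1995)
14. Lewis, A.S., Luke, D.R., Malick, J.: Local linear convergence for alternating and averaged nonconvex projections. *Found. Comput. Math.* **9**, 485–513 (2009)
15. Mai, J.-H., Tang, Y.: An injective metrization for collapsible polyhedra. *Proc. Amer. Math. Soc.* **88**, 333–337 (1983)
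16. Nečas, J., Jarušek, J., Haslinger, J.: On the solution of the variational inequality to the Signorini problem with small friction. *Boll. Un. Mat. Ital.* **17B**, 796–811 (1980)
17. Ricceri, B.: Une propriété topologique de l'ensemble des points fixes d'une contraction multivoque à valeurs convexes. *Atti Accad. Naz. Lincei Rend.* **81**, 283–286 (1987)
18. Robinson, S.M.: Generalized equations and their solutions, part II: Applications to nonlinear programming. *Math. Program. Study* **19**, 200–221 (1982)
19. Rourke, C.P., Sanderson, B.J.: *Introduction to Piecewise-Linear Topology*. Springer, Berlin, 1972
20. Stewart, D.E., Trinkle, J.C.: An implicit time-stepping scheme for rigid body dynamics with inelastic collisions and Coulomb friction. *Int. J. Numer. Methods Eng.* **39**, 2673–2691 (1996)
21. Trinkle, J., Pang, J.-S., Sudarsky, S., Lo, G.: On dynamic multi-rigid-body contact problems with Coulomb friction. *Z. Angew. Math. Mech.* **77**, 267–279 (1997)
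22. van de Vel, M.: Collapsible polyhedra and median spaces. *Proc. Amer. Math. Soc.* **126**, 2811–2818 (1998)
23. Wegner, G.: $d$-collapsing and nerves of families of convex sets. *Arch. Math.* **26**, 317–321 (1975)
24. Zeeman, E.C.: On the dunce hat. *Topology* **2**, 341–358 (1964)
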